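\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of the variational excess risk bound\\ for general state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gassiat and Le Corff stated an oracle inequality for variational autoencoders trained on $n$ independent trajectories of a state space model with horizon $T$. We give a short proof that uses one finite net and Bernstein's inequality for sums of real random variables. It needs neither filter stability nor empirical process theory, and it lowers the factor $T^3$ in the remainder to $T^2$. The statement itself requires a correction: we show that it is false under its printed assumptions. We add three moment bounds of arbitrarily small positive order, and prove that none of them can be omitted.
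\end{abstract}

\section{Introduction}

A variational autoencoder fits a latent variable model together with an approximation of its posterior distribution. In a state space model the posterior is a backward Markov chain. Variational families with the same structure were used for online learning in \cite{campbell}, and their smoothing error was bounded in \cite{chagneux}. In \cite[Theorem~3.1]{GL}, Gassiat and Le Corff stated an oracle inequality for the resulting estimator. With $d_*$ parameters and a tail exponent $\alpha_*$, its remainder is of order
\begin{equation}\label{eq:old}
\frac{d_*T^3}{n}\log(d_*n)(\log n)^{1/\alpha_*}.
\end{equation}

Their proof, the only one we know of, has two parts. The statistical part is imported from \cite[Theorem~3]{tang}, by following the constants through the proof of that result. The analytic part seeks a Lipschitz coefficient of order $T$ for the loss. It relies on the forgetting of the filter, as in \cite{decastro}, and on the Doeblin contraction of the variational chain. Such precision is needed there because the square of the coefficient multiplies the remainder.

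Our starting point is that a direct covering argument pays only for the \emph{logarithm} of this coefficient. A coefficient exponential in $T$ is then affordable, and H\"older continuity is as good as Lipschitz continuity. So crude an estimate follows by bounding each transition kernel by its dominating measure, and both contraction arguments disappear.

\begin{itemize}
\item We prove the oracle inequality with the same form of confidence level, for every $\alpha_*>0$, and with $T^2\log n$ in place of $T^3\log(d_*n)$; see Theorem~\ref{th:main}. No result of \cite{GL} or \cite{tang} is used.
\item The printed assumptions H1--H6 of \cite{GL} do not imply the inequality, so we cannot prove its literal statement. We add an assumption H7 with three items, one for each of three gaps in the original argument. Proposition~\ref{prop:false} shows that the inequality fails if any item is omitted.
\item Our proof also covers any other repair that would validate the Lipschitz estimate claimed in \cite{GL}; see Remark~\ref{rem:A}.
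\end{itemize}

The statistical tools are classical. Truncating log-likelihood ratios and controlling their second moment by a divergence goes back at least to \cite{wong,birge}. The inequality $\E[e^{-f}]\le1$ for a loss $f$ is the basis of \cite{zhang,grunwald}. Oracle inequalities with leading constant $1+\gamma$ under an Orlicz envelope are proved in \cite{lecue}, using the inequality of \cite{adamczak}, from which we borrow the idea of treating the unbounded part separately. The two-term decomposition of a difference of divergences in Proposition~\ref{prop:holder} is that of \cite{GL}. What is new is the removal of the stability analysis, the better dependence on $T$, and the counterexamples. All comments on \cite{GL} concern its arXiv version of December 2023; we have not compared it with the journal text.

Section~\ref{sec:setting} describes the model, Section~\ref{sec:results} contains the assumptions and results, and Section~\ref{sec:discussion} concludes. The proof of the main theorem is completed in Appendices~\ref{app:A} and~\ref{app:B}. Appendix~\ref{app:C} contains the counterexamples and plays no part in that proof.

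\section{State space model and variational estimation}\label{sec:setting}

Fix $T\ge1$ and compact sets $\Theta\subset\mathbb R^{d_\theta}$ and $\Phi\subset\mathbb R^{d_\varphi}$ whose diameters sum to at most $d_0$. Write $u=(\theta,\varphi)$ and $d_*=d_\theta+d_\varphi$. The state space $\mathsf X$ and the observation space $\mathsf Y$ carry reference measures $\mu$ and $\nu$. The hidden chain has initial law $\chi\ll\mu$ and kernel $M_\theta(x,\rmd x')=m_\theta(x,x')\mu(\rmd x')$. In state $x$, the observation has density $y\mapsto g_\theta^y(x)$. A trajectory $y_{0:T}$ thus has likelihood
\begin{equation}\label{eq:L}
L_\theta=\int\chi(\rmd x_0)g_\theta^{y_0}(x_0)\prod_{t=1}^TM_\theta(x_{t-1},\rmd x_t)g_\theta^{y_t}(x_t).
\end{equation}
Here and below, the dependence on $y_{0:T}$ is left implicit.

Let $\phi_{\theta,t}$ be the filtering density at time $t$. Let $b_{\theta,t-1|t}(x_t,\cdot)$ be the probability density proportional to $\phi_{\theta,t-1}(\cdot)m_\theta(\cdot,x_t)$. The posterior law $\Pi_\theta$ of $X_{0:T}$ and the variational law $Q_\varphi$ have densities
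\[
\phi_\theta=\phi_{\theta,T}(x_T)\prod_{t=1}^Tb_{\theta,t-1|t}(x_t,x_{t-1}),\qquad
q_\varphi=q_{\varphi,T}(x_T)\prod_{t=1}^Tq_{\varphi,t-1|t}(x_t,x_{t-1}).
\]
The factors of $q_\varphi$ are the $\mu$-densities of a law $Q_{\varphi,T}$ and of Markov kernels $Q_{\varphi,t-1|t}$. We have
\begin{equation}\label{eq:h}
\log\frac{q_\varphi}{\phi_\theta}=\sum_{t=1}^Th_{t,u}(x_{t-1},x_t),
\end{equation}
where $h_{t,u}(x_{t-1},x_t)=\log(q_{\varphi,t-1|t}/b_{\theta,t-1|t})(x_t,x_{t-1})$, with $\log(q_{\varphi,T}/\phi_{\theta,T})(x_T)$ added when $t=T$.

The data are $n$ independent trajectories $Y^i_{0:T}$ with law $P_{\mathcal D}$ and density $p_{\mathcal D}$. The loss, denoted by $m(\theta,\varphi,\cdot)$ in \cite{GL}, and the risk are
\[
f_u=\log\frac{p_{\mathcal D}}{L_\theta}+\KL(Q_\varphi\|\Pi_\theta),\qquad
\mathcal R(u)=\int f_u\,\rmd P_{\mathcal D}.
\]
The estimator $\widehat u=(\widehat\theta,\widehat\varphi)$ is any minimizer of $\sum_{i=1}^nf_u(Y^i_{0:T})$, that is, any maximizer of the evidence lower bound. We set $\mathsf E_T=\inf_u\mathcal R(u)$.

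\section{Main results}\label{sec:results}

\subsection{Notations}

We write $\lambda(h)$ or $\lambda h$ for $\int h\,\rmd\lambda$, and $|\lambda|$ for the variation of a signed measure. The Euclidean norm is $\|\cdot\|$. Functions of $y_{0:T}$ are viewed as random variables under $P_{\mathcal D}$, and suprema over parameters are taken to be measurable. For $\alpha>0$,
\[
\|Z\|_{\psi_\alpha}=\inf\{c>0:\E\exp((|Z|/c)^\alpha)\le2\}.
\]

\subsection{Assumptions}

Assumptions H1--H6 are those of \cite{GL}. Each inequality is required for all parameters, states, observations and admissible time indices. The quantities $\vartheta_\pm$, $K$, $\upsilon_t$, $c_{1,t}$, $c_{2,t}$, $c_3$ and $c_4$ may depend on $y_{0:T}$.

\begin{itemize}
\item[\bf H1] For some probability measures $\eta_\pm,\lambda_\pm$, constants $0<\sigma_-<\sigma_+<\infty$, and $\vartheta_\pm>0$, the laws $\chi$ and $M_\theta(x,\cdot)$ lie between $\sigma_-\eta_-$ and $\sigma_+\eta_+$, and the laws $Q_{\varphi,T}$ and $Q_{\varphi,t-1|t}(x,\cdot)$ lie between $\vartheta_-\lambda_-$ and $\vartheta_+\lambda_+$.

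\item[\bf H2] $c_-(y):=\inf_\theta\eta_-(g_\theta^y)>0$ and $c_+(y):=\sup_\theta\eta_+(g_\theta^y)<\infty$.

\item[\bf H3] The densities $m_\theta(x,x')$, $g_\theta^y(x)$, $q_{\varphi,t-1|t}(x,x')$ and $q_{\varphi,T}(x)$ are Lipschitz in their parameter, with coefficients $M(x,x')$, $G^y(x)$, $K_{t-1|t}(x',x)$ and $K_{T|T+1}(x)$ respectively.

\item[\bf H4] $\upsilon_t:=\sup_{u,x'}\lambda_+(|h_{t,u}(\cdot,x')|)$ is finite, and
\begin{align*}
\lambda_+^{\otimes2}(|\log q_{\varphi,t-1|t}-\log q_{\varphi',t-1|t}|)&\le c_{1,t}\|\varphi-\varphi'\|,\\
\lambda_+^{\otimes2}(|\log b_{\theta,t-1|t}-\log b_{\theta',t-1|t}|)&\le c_{2,t}\|\theta-\theta'\|,\\
\lambda_+(|\log q_{\varphi,T}-\log q_{\varphi',T}|)&\le c_3\|\varphi-\varphi'\|,\\
\lambda_+(|\log\phi_{\theta,T}-\log\phi_{\theta',T}|)&\le c_4\|\theta-\theta'\|.
\end{align*}
\end{itemize}
With $\bar g^y=\sup_\theta g^y_\theta$, set
\[
R_t=\frac{c_+(y_t)}{c_-(y_t)},\qquad\Gamma_t=\frac{\mu(G^{y_t})}{c_-(y_t)},\qquad
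J_t=\frac{\int\eta_+(\rmd x)\mu(\rmd x')\,\bar g^{y_{t-1}}(x)M(x,x')\bar g^{y_t}(x')}{c_-(y_{t-1})c_-(y_t)}.
\]
\begin{itemize}
\item[\bf H5] Each of the following variables has second moment at most $A$:
\begin{gather}
\vartheta_+^2c_{1,t},\quad\vartheta_+^2c_{2,t},\quad\vartheta_+c_3,\quad\vartheta_+c_4,\quad J_t,\label{eq:used}\\
\Gamma_t,\quad R_t\Gamma_s,\quad R_tJ_s,\quad\vartheta_+\sum_{s=t-1}^T\lambda_+^{\otimes2}(K_{s|s+1})(1-\vartheta_-)^{s-t}.\label{eq:unused}
\end{gather}

\item[\bf H6] For some $\alpha_*,B>0$ that do not depend on $T$,
\begin{gather*}
\|\log p_{\mathcal D}\|_{\psi_{\alpha_*}}\le BT,\qquad
\big\||\log c_+(Y_t)|\vee|\log c_-(Y_t)|\big\|_{\psi_{\alpha_*}}\le B,\\
\Big\|\vartheta_+^2\sup_{u,\chi}\sum_{t=1}^T\lambda_+^{\otimes2}(|h_{t,u}|)\Big\|_{\psi_{\alpha_*}}\le BT.
\end{gather*}
\end{itemize}
We read the supremum over $\chi$ as one over the initial laws allowed by H1. Our proof does not use this supremum, the bounds on \eqref{eq:unused}, or the lower bound on the variational kernels.

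The additional assumption is the following. Its exponent $r$ may be arbitrarily small.
\begin{itemize}
\item[\bf H7] For some $r\in(0,1]$, each of the following variables has $r$-th moment at most $A$:
\[
\text{(a) }\ I_t=\frac{\eta_+(G^{y_t})}{c_-(y_t)},\qquad
\text{(b) }\ R_t,\qquad
\text{(c) }\ V_t=\vartheta_+^2\sup_u\lambda_+^{\otimes2}(|h_{t,u}|^{1+r}).
\]
\end{itemize}
Item (a) corrects what appears to be a misprint: the coefficient $\kappa_1$ of \cite{GL} involves $I_t$, whereas H5 bounds $\Gamma_t$. Item (b) is automatic when $\alpha_*\ge1$. It also follows from (a) when $\eta_-=\eta_+$, an equality used tacitly in the proof of \cite[Lemma~C.2]{GL}. Item (c) supplies a missing control of $h_{t,u}$: the coefficient $\kappa_2$ of \cite{GL} involves $\upsilon_t$, on which no moment is assumed. Section~\ref{sec:appli} gives simple conditions for all three items.

\subsection{Oracle inequalities and consequences}

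\begin{theorem}\label{th:main}
Assume H1--H7. There is a constant $C$, depending only on $\sigma_\pm,\alpha_*,A,B,d_0$ and $r$, such that for all $n\ge2$, with probability at least $1-C\exp(-\frac12(d_*\log n)^{1\wedge\alpha_*})$,
\begin{equation}\label{eq:main}
\mathcal R(\widehat u)\le\inf_{\gamma>0}\big\{(1+\gamma)\mathsf E_T+C(1+\gamma^{-1})\delta_n\big\},
\qquad\delta_n=\frac{d_*T^2}{n}(\log n)^{1+1/\alpha_*}.
\end{equation}
\end{theorem}

Since $\delta_n$ is at most \eqref{eq:old}, this contains the conclusion of \cite[Theorem~3.1]{GL}.

\begin{proof}
We check the three conditions of Theorem~\ref{th:net}. A divergence is nonnegative and $L_\theta$ is a probability density, so $\E[e^{-f_u}]\le\E[L_\theta/p_{\mathcal D}]\le1$. This is (i). Proposition~\ref{prop:envelope} gives (ii) with $D=CT$. Proposition~\ref{prop:holder} gives (iii) with $k=(T+1)/r$ and $\omega=r/(1+r)$.
\end{proof}

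\begin{remark}\label{rem:A}
In \cite{GL}, assumptions H3--H5 serve only to assert the estimate called Condition~A there: $|f_u-f_{u'}|\le\Lambda\|u-u'\|$ with $\E[\Lambda^2]\le cT^2$. Suppose that H1, H2, H6 and this estimate hold, with $c\ge1$. For $k=1+\log T$, Jensen's inequality gives $\E[\Lambda^{1/k}]\le e\sqrt c$. The proof above then gives \eqref{eq:main} without H7, with $C$ depending on $c$, and with $T(1+\log T)$ in place of $T^2$. Our argument therefore applies whenever the original one does.
\end{remark}

\begin{corollary}
Assume H1--H7, and that $p_{\mathcal D}=L_{\theta^*}$ for some $\theta^*\in\Theta$. Suppose that for some $\varphi\in\Phi$, each of the $T+1$ factors of $q_\varphi$ has divergence at most $\epsilon$ from the corresponding factor of $\phi_{\theta^*}$, for all observations and conditioning states. Let $P^Y_\theta$ be the law with density $L_\theta$. Then, with the probability of Theorem~\ref{th:main}, for all $\gamma>0$,
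\[
\KL(P_{\mathcal D}\|P^Y_{\widehat\theta})+\int\KL(Q_{\widehat\varphi}\|\Pi_{\widehat\theta})\,\rmd P_{\mathcal D}
\le(1+\gamma)(T+1)\epsilon+C(1+\gamma^{-1})\delta_n.
\]
\end{corollary}

\begin{proof}
The left side is $\mathcal R(\widehat u)$. As in \cite[Corollary~3.2]{GL}, the chain rule for divergences gives $\mathsf E_T\le\mathcal R(\theta^*,\varphi)\le(T+1)\epsilon$.
\end{proof}

The next result, proved in Appendix~\ref{app:C}, shows that H7 is not an artifact of our method.

\begin{proposition}\label{prop:false}
For each item of H7 there is a sequence of models and data laws, indexed by $n$, with $T\le2$, $d_*=2$ and $d_0=1$, that has the following properties.
\begin{itemize}
\item H1--H6 and the other two items of H7 hold with constants independent of $n$.
\item For every fixed $C$, inequality \eqref{eq:main} fails with probability tending to one, even when $\delta_n$ is replaced by \eqref{eq:old}.
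\end{itemize}
\end{proposition}

\subsection{Applications}\label{sec:appli}

Assume H1--H6. The items of H7 hold in the following situations, after enlarging $A$ and choosing $r$ small enough.

\paragraph{Bounded transition densities.} If $\eta_+\le c\mu$, then $I_t\le c\Gamma_t$, and (a) follows from H5.

\paragraph{Exponential tails or comparable measures.} If $\alpha_*\ge1$ and $r\le1/(2B)$, then H6 gives $\E[R_t^r]\le2e$, which is (b). For arbitrary $\alpha_*$, suppose that $\eta_+\le c\eta_-$. By H3, $\eta_+(g_\theta^y)\le c\,\eta_-(g^y_{\theta'})+d_0\eta_+(G^y)$ for all $\theta,\theta'$. Hence $R_t\le c+d_0I_t$, and (b) follows from (a).

\paragraph{Log-densities of quadratic growth.} Suppose that $\mathsf X$ is Euclidean, that $\lambda_+$ has a fourth moment, and that $|h_{t,u}(x,x')|\le U(y_{0:T})(1+\|x\|^2+\|x'\|^2)$. Then $V_t$ is at most a constant times $\vartheta_+^2U^{1+r}$. So (c) holds when $\vartheta_+$ and $U$ have a bounded moment of some positive order.

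\paragraph{Compact models.} In the setting of \cite[Appendix~D]{GL}, one may take $\eta_\pm=\lambda_\pm=\mu/\mu(\mathsf X)$, so (a) and (b) hold. When the bounds on $\vartheta_+$ and $\|h_{t,u}\|_\infty$ are uniform in the observations, as proposed there for checking H5 and H6, item (c) holds too.

\section{Discussion}\label{sec:discussion}

With independent trajectories, the oracle inequality does not rest on any forgetting property. Assumption H1 is used only to bound integrals. One factor $T$ in \eqref{eq:main} is the size of the loss, and the other is the logarithm of its H\"older coefficient. By Remark~\ref{rem:A}, a Lipschitz coefficient of order $T$ reduces the second factor to $1+\log T$. We do not claim that $T^2$ is optimal under H1--H7.

\begin{thebibliography}{99}
\bibitem{adamczak} R.~Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.} 13, 2008.
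\bibitem{birge} L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli} 4, 1998.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{campbell} A.~Campbell, Y.~Shi, T.~Rainforth and A.~Doucet. Online variational filtering and parameter learning. \emph{NeurIPS}, 2021.
\bibitem{chagneux} M.~Chagneux, \'E.~Gassiat, P.~Gloaguen and S.~Le~Corff. Additive smoothing error in backward variational inference for general state-space models. \emph{J. Mach. Learn. Res.} 25(28), 2024.
\bibitem{decastro} Y.~De~Castro, \'E.~Gassiat and S.~Le~Corff. Consistent estimation of the filtering and marginal smoothing distributions in nonparametric hidden Markov models. \emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{GL} \'E.~Gassiat and S.~Le~Corff. Variational excess risk bound for general state space models. arXiv:2312.09607, December 2023. Journal version in \emph{Trans. Mach. Learn. Res.}, 2024.
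\bibitem{grunwald} P.~Gr\"unwald and N.~Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{lecue} G.~Lecu\'e and S.~Mendelson. General nonexact oracle inequalities for classes with a subexponential envelope. \emph{Ann. Statist.} 40:832--860, 2012.
\bibitem{tang} R.~Tang and Y.~Yang. On empirical Bayes variational autoencoder: an excess risk bound. \emph{COLT}, PMLR 134:4068--4125, 2021.
\bibitem{wong} W.~H.~Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23:339--362, 1995.
\bibitem{zhang} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.
\end{thebibliography}

\appendix

\section{An oracle inequality from a single net}\label{app:A}

Let $P_n$ be the empirical measure of $n\ge2$ independent observations with law $P$. We use Bernstein's inequality \cite[Theorem~2.10]{blm} in the following form. If $|g|\le\tau$ and $z>0$, then with probability at least $1-2e^{-z}$,
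\begin{equation}\label{eq:bernstein}
|P_ng-Pg|\le\sqrt{2zP(g^2)/n}+\tau z/n.
\end{equation}

\begin{theorem}\label{th:net}
Let $\mathsf U\subset\mathbb R^d$ have diameter at most $d_0$. Let $A_0,D,k\ge1$, $\alpha>0$ and $\omega\in(0,1]$. Suppose that the measurable functions $(f_u)_{u\in\mathsf U}$, $F$ and $\Lambda\ge0$ satisfy
\begin{itemize}
\item[(i)] $Pe^{-f_u}\le1$;
\item[(ii)] $|f_u|\le F$ and $P\exp((F/D)^\alpha)\le A_0$;
\item[(iii)] $|f_u-f_v|\le\Lambda\|u-v\|^\omega$ whenever $\|u-v\|\le1$, and $P(\Lambda^{1/k})\le A_0$.
\end{itemize}
There is $C=C(A_0,\alpha,\omega,d_0)$ such that, with probability at least $1-C\exp(-\frac12(d\log n)^{1\wedge\alpha})$, every minimizer $\widehat u$ of $P_nf_u$ satisfies, for all $\gamma>0$,
\[
Pf_{\widehat u}\le(1+\gamma)\inf_uPf_u+C(1+\gamma^{-1})\frac{Dkd}{n}(\log n)^{1+1/\alpha}.
\]
\end{theorem}

\begin{proof}
Set $\beta=1\wedge\alpha$, $\xi=d\log n$ and $\tau=D(2\log n)^{1/\alpha}\ge D$. The value of $C$ may change from line to line.

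\emph{Truncation and net.} Let $S=\{F\le\tau,\ \Lambda\le n^{2k}\}$. Markov's inequality gives $P(S^c)\le2A_0/n^2$. Let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\mathsf U$, where $\epsilon=n^{-(2k+1)/\omega}$. Comparing volumes gives $|\mathcal N|\le(1+2d_0/\epsilon)^d$, so $z:=\xi+\log|\mathcal N|\le Ck\xi$. Each $u\in\mathsf U$ is within $\epsilon$ of some $v\in\mathcal N$, and for every such pair
\begin{equation}\label{eq:approx}
|f_u-f_v\one_S|\le\Delta:=1/n+F\one_{S^c}.
\end{equation}
Using this for $(u,v)$ and for $(v,v)$ also gives $Pf_v\le Pf_u+2P\Delta$.

\emph{The remainder.} Let $Z=F\one_{S^c}/D$. The Cauchy--Schwarz inequality, (ii) and $x^\beta\le1+x^\alpha$ give
\[
PZ\le C/n,\qquad Pe^{Z^\beta/2}\le1+\sqrt{eA_0P(S^c)}\le1+3A_0/n.
\]
Since $x\mapsto x^\beta$ is subadditive, Markov's inequality and independence yield
\[
\mathbb P(nP_nZ>\xi)\le e^{-\xi^\beta/2}\big(Pe^{Z^\beta/2}\big)^n\le e^{3A_0-\xi^\beta/2}.
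\]
Outside this event, $P\Delta+P_n\Delta\le C\tau\xi/n$.

\emph{The variance.} The function $e^{-x}-1+x$ is nonnegative on $\mathbb R$. For $x\le\tau$ and $t\in[0,1]$ we have $e^{-tx}\ge(1-t)^\tau$, so
\[
e^{-x}-1+x=x^2\int_0^1(1-t)e^{-tx}\,\rmd t\ge\frac{x^2}{2+\tau}\ge\frac{x^2}{3\tau}.
\]
By (i), every $v\in\mathsf U$ therefore satisfies
\[
0\le P(f_v^2\one_S)\le3\tau P(e^{-f_v}-1+f_v)\le3\tau Pf_v.
\]
By \eqref{eq:bernstein} and a union bound, with probability at least $1-2e^{-\xi}$,
\[
|(P_n-P)(f_v\one_S)|\le\sqrt{6\tau zPf_v/n}+\tau z/n\qquad\text{for all }v\in\mathcal N.
\]

\emph{Conclusion.} The two exceptional events have total probability at most $Ce^{-\xi^\beta/2}$. Outside them, \eqref{eq:approx} transfers the last bound from $\mathcal N$ to $\mathsf U$: with $\delta=C\tau k\xi/n$,
\[
|P_nf_u-Pf_u|\le\sqrt{\delta Pf_u}+\delta\qquad\text{for all }u\in\mathsf U.
\]
Since $P_nf_{\widehat u}\le P_nf_u$, we get $Pf_{\widehat u}-\sqrt{\delta Pf_{\widehat u}}\le Pf_u+\sqrt{\delta Pf_u}+2\delta$. Completing both squares gives $\sqrt{Pf_{\widehat u}}\le\sqrt{Pf_u}+3\sqrt\delta$. Hence $Pf_{\widehat u}\le(1+\gamma)Pf_u+9(1+\gamma^{-1})\delta$ for all $u$ and all $\gamma>0$.
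\end{proof}

\section{Additional proofs}\label{app:B}

Two consequences of H1 and H2 are used. First, replacing $\chi$ and each $M_\theta(x,\cdot)$ in \eqref{eq:L} by $\sigma_\pm\eta_\pm$ gives
\begin{equation}\label{eq:sandwich}
\prod_{t=0}^T\sigma_-c_-(y_t)\le L_\theta\le\prod_{t=0}^T\sigma_+c_+(y_t).
\end{equation}
Second, under any $Q_\varphi$,
\begin{equation}\label{eq:marginals}
\mathrm{Law}(X_t)\le\vartheta_+\lambda_+,\qquad\mathrm{Law}(X_{t-1},X_t)\le\vartheta_+^2\lambda_+^{\otimes2}.
\end{equation}

\begin{proposition}\label{prop:envelope}
Assume H1, H2 and H6. There is $F\ge\sup_u|f_u|$ such that $\E\exp((F/(CT))^{\alpha_*})\le2e^{1/\alpha_*}$, where $C\ge1$ depends only on $\sigma_\pm$, $\alpha_*$ and $B$.
\end{proposition}

\begin{proof}
By \eqref{eq:h}, \eqref{eq:sandwich} and \eqref{eq:marginals}, we may take
\begin{multline*}
F=|\log p_{\mathcal D}|+(T+1)\big(|\log\sigma_-|\vee|\log\sigma_+|\big)\\
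+\sum_{t=0}^T\big(|\log c_-(y_t)|\vee|\log c_+(y_t)|\big)+\vartheta_+^2\sup_u\sum_{t=1}^T\lambda_+^{\otimes2}(|h_{t,u}|).
\end{multline*}
By H6, this is a sum of terms $F_j$ with $\E\exp((F_j/D_j)^{\alpha_*})\le2$, where $D:=\sum_jD_j\le CT$. The function $\Psi(x)=\exp(x^{\alpha_*}\vee\alpha_*^{-1})$ is convex on $\mathbb R_+$, so
\[
\E\exp((F/D)^{\alpha_*})\le\E\Psi(F/D)\le\sum_j\frac{D_j}{D}\E\Psi(F_j/D_j)\le2e^{1/\alpha_*}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:holder}
Assume H1--H5 and H7, and let $\omega=r/(1+r)$. There is $\Lambda$ such that $|f_u-f_{u'}|\le\Lambda\|u-u'\|^\omega$ whenever $\|u-u'\|\le1$, and $\E[\Lambda^{r/(T+1)}]\le36(1+A)\sigma_+/\sigma_-$.
\end{proposition}

\begin{proof}
Let $W_0=\max(1,I_0,R_0)$. For $t\ge1$, let $W_t$ be the largest of $1$, $I_t$, $R_t$, $V_t$ and the five variables in \eqref{eq:used}. Set $W=\prod_{t=0}^TW_t$. By the arithmetic--geometric mean inequality, H5 and H7,
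\begin{equation}\label{eq:W}
\E[W^{r/(T+1)}]\le\frac1{T+1}\sum_{t=0}^T\E[W_t^r]\le9(1+A).
\end{equation}
Let $u=(\theta,\varphi)$, $u'=(\theta',\varphi')$ and $\epsilon=\|u-u'\|\le1$.

\emph{The likelihood.} In \eqref{eq:L}, change $\theta$ to $\theta'$ in one factor at a time. In each of the $2T+1$ resulting differences, bound the changed factor by H3. Bound $\chi$ and all remaining kernels by $\sigma_+\eta_+$, where $\sigma_+\ge1$. The integral then factorizes. After division by $\sigma_+^{T+1}\prod_sc_-(y_s)$, it is at most
\[
\epsilon I_t\prod_{s\ne t}R_s\qquad\text{or}\qquad\epsilon J_t\prod_{s\ne t-1,t}R_s,
\]
according as the emission at time $t$ or the transition into time $t$ was changed. Both are at most $\epsilon W$. The lower bound in \eqref{eq:sandwich} now gives
\[
|\log L_\theta-\log L_{\theta'}|\le\frac{|L_\theta-L_{\theta'}|}{L_\theta\wedge L_{\theta'}}\le(2T+1)(\sigma_+/\sigma_-)^{T+1}W\epsilon.
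\]

\emph{The divergence.} Write $Q=Q_\varphi$, $Q'=Q_{\varphi'}$ and $\kappa=(T+1)W$. Summing the inequalities of H4 with the help of \eqref{eq:marginals} gives
\[
Q(|\log(q_\varphi/q_{\varphi'})|)\le\kappa\epsilon,\qquad Q(|\log(\phi_\theta/\phi_{\theta'})|)\le\kappa\epsilon.
\]
Since $(1-x)_+\le|\log x|$, the measure $|Q-Q'|$ has mass $2Q((1-q_{\varphi'}/q_\varphi)_+)\le2\kappa\epsilon$. It is also at most $Q+Q'$. H\"older's inequality and \eqref{eq:marginals} thus yield
\[
|Q-Q'|(|h_{t,u'}|)\le(2\kappa\epsilon)^\omega(2V_t)^{1-\omega}\le2\kappa\epsilon^\omega.
\]
By \eqref{eq:h},
\[
\KL(Q\|\Pi_\theta)-\KL(Q'\|\Pi_{\theta'})
=Q\Big(\log\frac{q_\varphi}{q_{\varphi'}}-\log\frac{\phi_\theta}{\phi_{\theta'}}\Big)+\sum_{t=1}^T(Q-Q')(h_{t,u'}),
\]
and the right side is at most $2(T+1)\kappa\epsilon^\omega$ in absolute value.

Since $2(T+1)\le2^{T+1}$, the two estimates add up to at most $\Lambda\epsilon^\omega$ with $\Lambda=(4\sigma_+/\sigma_-)^{T+1}W$. The moment bound follows from \eqref{eq:W}.
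\end{proof}

\section{Checking that the additional assumption is needed}\label{app:C}

We prove Proposition~\ref{prop:false}. For even $N$, let $[N]=\{1,\dots,N\}$. Let $\mathcal A_N$ consist of the constant function $3/4$ on $[N]$ and the indicators of the subsets of size $N/2$. We identify $\mathcal A_N$ with a $2^{-N}$-separated subset of $[0,1]$. A function of $a\in\mathcal A_N$ then has Lipschitz coefficient at most $2^N$ times its oscillation.

In each example, one of $\Theta,\Phi$ is $\mathcal A_N$ and the other is a single point of $\mathbb R$. The estimator overfits by choosing an indicator. All spaces are finite and all decoder densities are positive, so H2--H4 hold with finite coefficients. These coefficients need to be estimated only on the support of $P_{\mathcal D}$. We take $r=1$, $\vartheta_-=1/2$, $\vartheta_+=2$ and $n$ large. Implied constants are absolute.

\paragraph{Omitting (a).}
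Let $T=1$, $N=4n$ and $\Theta=\mathcal A_N$. Let $\mathsf X$ be one point, with $\mu(\mathsf X)=2^{-N}$, so H1 is trivial. Let $\nu$ be the uniform law on $\mathsf Y=[N]$, let $p_{\mathcal D}=1$, and set
\[
g_a^y=\frac{1+a(y)}{1+\nu(a)}\in\{2/3,\,1,\,4/3\}.
\]
We may take $G^y=2^N$, so $\mu(G^y)=1$. The functions $h_{t,u}$, $M$, $K$ and the coefficients in H4 vanish. Thus H5, H6 and H7(b),(c) hold.

The constant function has risk $0$. At most $N/2$ symbols are observed, so every empirical minimizer is an indicator equal to $1$ on all of them. Its risk is $\log(9/8)$, whereas $\mathsf E_T=0$ and \eqref{eq:old} tends to $0$.

\paragraph{Omitting (b).}
Let $T=2$, $\alpha_*=1/3$ and $\Theta=\mathcal A_N$, with
\[
\ell=(\log n)^3,\qquad\varepsilon=e^{-\ell},\qquad N=4\lceil(\log n)^2\rceil,\qquad p=N/(4n).
\]
Note that $2^N\le1/\varepsilon$. Use counting measures on $\mathsf X=\{0,1,2\}$ and on $\mathsf Y=\{\circ,*\}\cup\{z,z':z\in[N]\}$, where $z'$ is a second copy of $z$. Listing values at the states $0,1,2$, set
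\[
\chi=(1-2\varepsilon,\varepsilon,\varepsilon),\quad
m(0,\cdot)=m(1,\cdot)=(1-\varepsilon-\varepsilon^8,\varepsilon,\varepsilon^8),\quad
m(2,\cdot)=(\tfrac12-\varepsilon,\varepsilon,\tfrac12).
\]
With $w=\varepsilon+a(z)\in[\varepsilon,2]$, set
\[
g_a^z=\varepsilon^5(1,1,\varepsilon^5w),\qquad g_a^*=\varepsilon^5(1,1,\varepsilon^{-4}),\qquad g_a^{z'}=\varepsilon^5(\varepsilon^6w,1,\varepsilon^{-3}).
\]
The symbol $\circ$ receives the remaining mass, which is $1-O(\varepsilon)$ in each state. Every factor of the variational law is the point mass $\delta_0$. Then H1 holds with $\eta_-=(1-\varepsilon,\varepsilon,0)$, $\eta_+$ uniform, $\sigma_-=1/3$, $\sigma_+=3$ and $\lambda_\pm=\delta_0$. The data law gives mass $1-p$ to $(\circ,\circ,\circ)$ and mass $1/(4n)$ to each \emph{rare} trajectory $(z,*,z')$.

We check H5. Here $M=K=0$, and we take $G^y$ to be $1/\varepsilon$ times the oscillation of $g^y_a$ in $a$. On $(\circ,\circ,\circ)$, the variables $I_t$, $\Gamma_t$ and $R_t$ are $O(1)$, and every filter gives mass $1-O(\varepsilon)$ to state $0$. On a rare trajectory, $I_t\le\Gamma_t\le\varepsilon^4$ and $R_t\le\varepsilon^{-4}$. Up to a factor $1+O(\varepsilon)$ in each entry, its filters at times $0,1,2$ are proportional to
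\[
(1,\varepsilon,\varepsilon^6w),\qquad(1,\varepsilon,\varepsilon^2w/2),\qquad\big(\varepsilon^6w,\varepsilon,w/(4\varepsilon)\big),
\]
so $\phi_{a,2}(0)=4\varepsilon^7(1+O(\varepsilon))$. On both kinds of trajectory, $b_{a,t-1|t}(0,0)=1-O(\varepsilon)$ for $t=1,2$. The logarithms in H4 thus oscillate by $O(\varepsilon)$, so $c_{2,t}$ and $c_4$ are $O(1)$, while $c_{1,t}=c_3=0$. This proves H5 and H7(a).

The variables in H6 are $O(1)$ on $(\circ,\circ,\circ)$ and $O(\ell)$ on rare trajectories. For the last of them, use $\sum_t|h_{t,u}(0,0)|\le-\log\pi_a$, where $\pi_a$ is the joint probability of the zero path and the observations. Since $\exp(\ell^{1/3})=n$ and $p\sqrt n\to0$, H6 holds for a large fixed $B$. Also $\E[V_t]=O(1+p\ell^2)=O(1)$, which is H7(c).

The loss is $f_a=\log(p_{\mathcal D}/\pi_a)$, that is,
\begin{align*}
f_a(\circ,\circ,\circ)&=\log(1-p)+O(\varepsilon),\\
f_a(z,*,z')&=21\ell-\log(4n)-\log(\varepsilon+a(z))+O(\varepsilon).
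\end{align*}
The constant function has risk $(21+o(1))p\ell$, and every indicator has risk $(21.5+o(1))p\ell$. With probability tending to one, the number of rare trajectories in the sample lies between $1$ and $N/2$. An indicator covering them then has smaller empirical loss than the constant, because $n\varepsilon\to0$. So every minimizer is an indicator. Since \eqref{eq:old} is $O((\log n)^4/n)=o(p\ell)$, the oracle inequality fails at $\gamma=1/100$.

\paragraph{Omitting (c).}
Let $T=1$, $N=2n$, $H=2^N$ and $\Phi=\mathcal A_N$. Let $\mu$ be the law on $\mathsf X=\{0,1\}$ with $\mu(\{1\})=1/H$. Take $\chi=M_\theta(x,\cdot)=\eta_\pm=\lambda_\pm=\mu$, $\sigma_-=1$ and $\sigma_+=2$. On $\mathsf Y=\{0\}\cup[N]$, let $\nu$ give mass $1$ to $0$ and mass $1/N$ to each $z\in[N]$. With $a(0)=0$, set
\[
g^z=(\tfrac12,e^{-H}),\qquad g^0=(\tfrac12,1-e^{-H}),\qquad
Q_{a,1}=\mu,\qquad Q_{a,0|1}(x,\{1\})=\frac{2-a(y_0)}{H}.
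\]
Under the data law, $Y_0$ is uniform on $[N]$ and $Y_1=0$, so $p_{\mathcal D}=1$ on its support.

The variational densities lie in $[1/2,2]$, which completes H1. Their oscillation in $a$ is at most $1$ at state $1$ and at most $2/H$ at state $0$. Hence $\mu^{\otimes2}(K_{0|1})\le3$ and $c_{1,1}\le6$. All other Lipschitz coefficients vanish, $R_t=1$, and $c_\pm(y)=1/2+O(1/H)$. The posterior density is $\prod_tg^{y_t}(x_t)/\mu(g^{y_t})$, so on the support of the data
\[
h_{1,u}(x_0,x_1)=Hx_0+O(x_0+x_1+1/H).
\]
Thus H5, H6 and H7(a),(b) hold, and
\[
f_a(y_0,0)=\log4+2-a(y_0)+O(1/H).
\]
An indicator covering the $n$ observed values of $Y_0$ has smaller empirical loss than the constant function, so every minimizer is an indicator. Its risk is $\mathsf E_T+1/4+o(1)$, while $\mathsf E_T\le3$. The oracle inequality therefore fails at $\gamma=1/24$. In this example $\upsilon_1=O(1)$ almost surely, so adding a bound on $\upsilon_t$ to H5 would not repair the printed statement.

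\medskip
Finally, \cite{GL} asks for H6 at every horizon. The same bounds give this if the data trajectories are cut or extended: by independent uniform symbols in the first example, by $\circ$ in the second, and by $0$ in the third. The additional variational kernels are $\delta_0$ in the second example and $\mu$ in the third. \qed

\end{document}
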